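\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mm}{\underline{m}}

\begin{document}

\title{Endogenous games with rich or external goals:\\
an exact condition for equilibrium survival}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an endogenous game with goals, agents that rank their goals above money commit
to side-payments before they play. Turrini showed that a Nash equilibrium survives
this pre-play phase if every agent receives at least his solo payoff. We prove the
converse, and compute the solo payoff, for two large classes of games. Throughout,
transfers are deterministic and unconstrained, and utility at goal states is
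continuous and unbounded above in money. The first class, that of \emph{rich}
goals, contains almost all goal profiles: with $n\geq 3$ agents having
$m\geq 2^{14}$ strategies each, it misses a fraction of at most $2e^{-mn/256}$.
The second, that of \emph{external} goals, allows any number of strategies. It
asks that each goal be independent of its owner and of three further agents, and
that boost factors be additive. In both classes, and for every payoff function, an
outcome survives exactly when it is best for all agents at once. This is the
opposite of what happens without goals, where every pure equilibrium survives as
soon as there are three players. For the same classes we determine the outcomes
that taxation can sustain and the least tax that does so. We also show that the
converse does not extend to all goal profiles.
\end{abstract}

\section{Introduction}

A goal-directed agent compares two outcomes by first asking whether they fulfil its
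task, and turns to costs and rewards only when the answers agree. Boolean games
\cite{HHMW01} with costs \cite{WEKL13} are a standard model of such
\emph{quasi-dichotomous} preferences. Turrini \cite{Tur13a,Tur13b} combined these
preferences with the endogenous games of Jackson and Wilkie \cite{JW05}, in which
players make binding, outcome-contingent offers of money before choosing their
strategies. The central question about the resulting \emph{endogenous games with
goals} is which Nash equilibria of the original game \emph{survive}, that is, can
still be played once offers are allowed.

Without goals the answer is known \cite{JW05}. With two players it is governed by
the \emph{solo payoff}, the utility a player can secure when he alone makes offers.
With three or more players every pure equilibrium survives. With goals, the main
positive result of \cite{Tur13b} is a sufficient condition: an equilibrium survives
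if it gives each player at least his solo payoff. This leaves open whether the
condition is necessary. It also leaves the solo payoff as a supremum, over all
transfers, of a minimum over mixed equilibria.

Later work has found conditions for survival in binary voting games \cite{GGT19},
characterised what an outside authority can achieve by taxing a boolean game
\cite{HTW17}, and studied side-payments among resource-bounded agents
\cite{GHNPW24}. For games without goals, other protocols for making offers have been
proposed \cite{GOC25,LFO26}. To our knowledge none of these gives a converse to
Turrini's condition or the value of the solo payoff. We obtain both, for almost all
goal profiles on large enough strategy sets. The following example shows the
mechanism at work.

\paragraph{Motivating example}
Five agents sit in a circle and each controls a lamp. The goal of each is that the
next agent's lamp be on. An agent earns $2$ if his own lamp is on, and loses $1$ if
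the previous agent's lamp is on. The outcome with all lamps on is an equilibrium in
strictly dominant strategies, satisfies every goal and maximizes total payoff.

Agent $1$ would like agent $5$ to switch off. A direct bribe is pointless, since it
costs $2$ and saves $1$. But agent $1$ can use his offers to set up a cyclic game
among agents $3$, $4$ and $5$. Each of the three is assigned a position for his
lamp, which for agent $5$ is \emph{off}. He is paid a moderate sum for straying from
this position, and a huge prize for keeping to it while the next of the three
strays. In equilibrium all three stray with tiny probability. Moreover, agent $1$
ends up paying only at his own goal states, where no loss of money can push his
utility down to that of a non-goal state. The expected cost to him is therefore
negligible. As we shall see, no commitment by the others can stop him. For the
utilities covered by Theorem~\ref{thm:main}, no outcome of this game survives.

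\medskip

Our results assume boost factors, the functions giving utility at goal states, that
are continuous and unbounded above in money. They are the following.

\begin{itemize}
\item For \emph{rich} goals, and for \emph{external} goals with additive boost
factors, the solo payoff condition is necessary as well as sufficient, and the solo
payoff is the player's highest utility in the game (Theorem~\ref{thm:main}). The
theorem describes all play, pure or mixed, that the pre-play phase can sustain.
\item With at least three players, and strategy sets that are large enough and of
comparable size, all but an exponentially small fraction of goal profiles are rich
(Proposition~\ref{prop:generic}). The number of strategies required does not grow
with the number of players.
\item In both classes, taxes can sustain exactly the outcomes that satisfy all
goals (Proposition~\ref{prop:tax}). This corrects a statement of \cite{Tur13b}.
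\end{itemize}

Several ingredients come from elsewhere. Steering players by promises that need not
be honoured in equilibrium is the idea of $k$-implementation \cite{MT04}. Our cyclic
games are rescaled variants of those of Shapley \cite{Sha64} and Jordan
\cite{Jor93}. That a floor on losses makes rare large liabilities cheap is familiar
from the theory of limited liability \cite{JM76}. The work here is to make such a
scheme succeed in \emph{every} equilibrium, against \emph{every} offer by the
opponents, and with recipients who have goals of their own.

\paragraph{Paper Structure}
Section~\ref{sec:goals} recalls games with goals. Section~\ref{sec:endo} adds
side-payments and reduces our problem to a property of single players.
Section~\ref{sec:eq} establishes that property and proves the main theorem.
Section~\ref{sec:tax} deals with taxes. Section~\ref{sec:variants} shows what fails
when our hypotheses are dropped, and Section~\ref{sec:conclusion} concludes.

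\section{Strategic games with goals and boost factors}\label{sec:goals}

We use the model of \cite{Tur13b}. There is a set $N=\{1,\dots,n\}$ of $n\geq2$
players. Player $i$ has a finite set $\Sigma_i$ of at least two strategies and a
payoff function $\pi_i:\Sigma\to\mathbb R$, where $\Sigma=\prod_i\Sigma_i$ is the set
of outcomes. We write $m=\max_i|\Sigma_i|$ and $\mm=\min_i|\Sigma_i|$. Player $i$
also has a set $G_i\subseteq\Sigma$ of goal states. Except when counting goal
profiles, we assume that goals are \textbf{proper}: $\emptyset\neq G_i\neq\Sigma$.
The best payoff of $i$ outside his goal is
\[
M_i(\pi)=\max_{\sigma\notin G_i}\pi_i(\sigma).
\]

\begin{definition}[Boost factors and utility]\label{def:boost}
A \textbf{boost factor} is a function $\omega_i:\mathbb R^2\to\mathbb R$ that is
strictly increasing in each argument and satisfies $\omega_i(M,x)>M$ for all $M,x$.
The \textbf{utility} of player $i$ is
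\[
u_i(\sigma)=
\begin{cases}
\omega_i\bigl(M_i(\pi),\pi_i(\sigma)\bigr) & \text{if }\sigma\in G_i,\\
\pi_i(\sigma) & \text{otherwise.}
\end{cases}
\]
The boost factor is \textbf{regular} if $x\mapsto\omega_i(M,x)$ is continuous and
unbounded above for each $M$. It is \textbf{additive} if it has the form
$\omega_i(M,x)=A_i(M)+B_i(x)$.
\end{definition}

These boost factors form the default class $\Omega{\uparrow}$ of \cite{Tur13b}.
Conditions (1) and (2) there say that a boost factor increases with the payoff and
exceeds all non-goal payoffs. Condition (3) says that it depends on the game only
through $M_i(\pi)$, and increases with it.

Regularity is our additional assumption. It holds for every continuous boost factor
that never lowers a payoff, i.e., that has $\omega_i(M,x)\geq x$. For instance,
$\ln(e^M+e^x)$ is regular, and $M+e^x$ is regular and additive.

Utilities extend to mixed profiles $p$ by taking expectations. Nash equilibria may
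be mixed, so every game we consider has one \cite{Nas50}.

\begin{definition}[Ideal outcomes]
An outcome $\sigma$ is \textbf{ideal} if, for every player $i$, we have
$\sigma\in G_i$ and $\pi_i(\sigma)=\max_{\rho\in G_i}\pi_i(\rho)$.
\end{definition}

Equivalently, $\sigma$ maximizes all the functions $u_i$ at once.

\section{Endogenous games and command over goal states}\label{sec:endo}

In the pre-play phase the players simultaneously choose transfers
$\tau_i:\Sigma\times(N\setminus\{i\})\to\mathbb R_{\geq0}$, where $\tau_i(\sigma,j)$
is what $i$ pays $j$ if $\sigma$ occurs. Payoffs become
\[
\pi^\tau_i(\sigma)=\pi_i(\sigma)+\sum_{j\neq i}\tau_j(\sigma,i)
-\sum_{j\neq i}\tau_i(\sigma,j).
\]
The game is then played with the utilities $u^\tau$ that Definition~\ref{def:boost}
derives from $\pi^\tau$. As in the result we strengthen, transfers are chosen
deterministically and there are no budget constraints.

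\begin{definition}[Solutions, survival, solo payoff]
A pair $(\tau,p)$ is a \textbf{solution} if $p$ is a Nash equilibrium of $u^\tau$
and, for every $i$ and every $\tau'=(\tau_i',\tau_{-i})$, some Nash equilibrium $p'$
of $u^{\tau'}$ has $u_i^{\tau'}(p')\leq u_i^\tau(p)$. An outcome $\sigma$ is a
\textbf{surviving equilibrium} if it is a Nash equilibrium of $u$ and $(\tau,\sigma)$
is a solution for some $\tau$. The \textbf{solo payoff} of $i$ is
\[
\hat s_i=\sup_{\tau_i}\ \min\bigl\{u_i^{(\tau_i,0_{-i})}(p)\ :\
p\text{ is a Nash equilibrium of }u^{(\tau_i,0_{-i})}\bigr\}.
\]
\end{definition}

Solutions are the paths of the subgame perfect equilibria of the two-phase
game.\footnote{In \cite{Tur13b} play is also required to coincide in subgames that
differ by a positive affine transformation. This makes no difference here, since
each of our arguments about a deviation applies to all the equilibria that may
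follow it.} The Survival proposition of \cite[Section~4]{Tur13b} states that a pure
Nash equilibrium $\sigma$ survives whenever $u_i(\sigma)\geq\hat s_i$ for all $i$.

When a player $i$ and his opponents' transfers $\tau_{-i}$ are fixed, we write
$\bar\pi$ and $\bar u$ for the payoffs and utilities under $(0_i,\tau_{-i})$, that
is, before $i$ offers anything.

\begin{lemma}[The cost of offers]\label{lem:cost}
Let $\tau=(\tau_i,\tau_{-i})$.
\begin{enumerate}
\item $u_i^\tau\leq\bar u_i$, with strict inequality at every outcome where $i$ pays
something.
\item Suppose that $i$ pays nothing at some $z\notin G_i$ with
$\bar\pi_i(z)=M_i(\bar\pi)$. Then $u_i^\tau>M_i(\bar\pi)$ throughout $G_i$, and
$u_i^\tau=\bar u_i$ wherever $i$ pays nothing.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\pi_i^\tau$ is $\bar\pi_i$ minus the payments of $i$. Hence
$M_i(\pi^\tau)\leq M_i(\bar\pi)$, with equality under the hypothesis of item~2. Both
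items now follow from Definition~\ref{def:boost}.
\end{proof}

The solo payoff measures what a player can achieve against passive opponents. A
necessary condition for survival needs a guarantee against all of their transfers.

\begin{definition}[Command]
Player $i$ \textbf{commands} $g\in G_i$ if, for every $\tau_{-i}$ and every
$\gamma>0$, there is a $\tau_i$ such that every Nash equilibrium $p$ of $u^\tau$
satisfies $u_i^\tau(p)\geq\bar u_i(g)-\gamma$.
\end{definition}

\begin{proposition}[From command to survival]\label{prop:command}
Suppose that every player commands each of his goal states. Then:
\begin{enumerate}
\item $\hat s_i=\max_\Sigma u_i$ for every $i$;
\item a mixed profile $p$ belongs to some solution if and only if every outcome in
its support is ideal;
\item in every solution $(\tau,p)$, no payment is made on the support of $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
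The maximum of $\bar u_i$ is attained only in $G_i$. Taking $\tau_{-i}=0$, command
gives $\hat s_i\geq\max u_i$, and Lemma~\ref{lem:cost} gives the reverse inequality.

Let $(\tau,p)$ be a solution and fix $i$. Since $i$ commands a maximizer of
$\bar u_i$ and has no profitable deviation, $u_i^\tau(p)\geq\max\bar u_i$. As
$u_i^\tau\leq\bar u_i$, every $\sigma$ in the support of $p$ satisfies
\[
u_i^\tau(\sigma)=\bar u_i(\sigma)=\max\bar u_i.
\]
By the first equality and Lemma~\ref{lem:cost}, $i$ pays nothing at $\sigma$. By the
second, $\sigma$ lies in $G_i$ and maximizes $\bar\pi_i$ there. This holds for every
player, so nobody receives anything at $\sigma$ either. For each $i$ and
$\rho\in G_i$ we obtain
\[
\pi_i(\sigma)=\bar\pi_i(\sigma)\geq\bar\pi_i(\rho)\geq\pi_i(\rho).
\]
Thus $\sigma$ is ideal.

Conversely, let $p$ be supported on ideal outcomes. Then $u_i(p)=\max u_i$ for all
$i$, so $p$ is a Nash equilibrium of $u$. By Lemma~\ref{lem:cost}, a player who
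alone deviates from zero transfers gets at most $\max u_i$ at any outcome. Hence
$(0,p)$ is a solution.
\end{proof}

\section{Equilibrium analysis}\label{sec:eq}

We now show that players command all their goal states in two classes of games.

\subsection{Rich goals}

Fix a player $i$ and a target outcome $g$. Player $i$ will split his opponents into
small groups and make each group play a cyclic game.

A \textbf{ring} is a cyclically ordered set $D\subseteq N\setminus\{i\}$ of two or
three players, together with a partition of each member's strategy set into
nonempty \textbf{classes}
\[
C_j^0=\{g_j\},\ C_j^1,\ \dots,\ C_j^{r-1},
\qquad\text{where } r=
\begin{cases}3&\text{if }|D|=2,\\ 2&\text{if }|D|=3.\end{cases}
\]
We write $j^+$ and $j^-$ for the successor and predecessor of $j$ in $D$. For a class
index $c$, the expression $c-1$ is read modulo $r$.

An outcome $\sigma$ is \textbf{good} for $j\in D$ if
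\[
\sigma\in G_i\cap G_j\quad\text{and}\quad
(g_{j^-},\sigma_{-j^-})\in G_i\cap G_{j^-}.
\]
It is \textbf{live} for $D$ if, for every $\rho$ that agrees with $\sigma$ outside
$D$, every $j\in D$ and every $c\neq0$, some $a\in C_j^c$ makes $(a,\rho_{-j})$ good
for $j$. Liveness depends only on the strategies of the players outside $D$.

Suppose that $N\setminus\{i\}$ is partitioned into rings. A \textbf{frame} is a
product set $S=\prod_jS_j\subseteq\Sigma$ such that $|S_i|=1$, each ring is either
\textbf{still} ($|S_j|=1$ for all its members) or \textbf{moving} ($|S_j|=2$ for all
its members), and at least one ring is still.

\begin{definition}[Rich goals]
A profile of proper goals is \textbf{rich} if, for every $i$ and $g\in G_i$, the set
$N\setminus\{i\}$ can be partitioned into rings so that every frame contains an
outcome that is live for one of the frame's still rings.
\end{definition}

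Informally, a ring can be set in motion where there are enough goal states at which
to reward its members, and richness ensures that the motion spreads to all rings.
Richness requires $n\geq3$ and does not involve payoffs.

For a simple example, let $n\geq3$ and $\mm\geq10$, and take proper goals that are
rarely violated: for all $j$, $k$ and $\sigma_{-j}$, fewer than a tenth of the
strategies of $j$ lead outside $G_k$. Then fewer than $0.4|\Sigma_j|$ strategies fail
to give a good outcome, while the classes with $c\neq0$ can be given at least
$|\Sigma_j|/2-1\geq0.4|\Sigma_j|$ elements. Every outcome is live, so the goals are
rich.

\begin{proposition}[Command with rich goals]\label{prop:rich}
If goals are rich and boost factors are regular, then every player commands each of
his goal states.
\end{proposition}

\begin{proof}
Fix $i$, $g\in G_i$, $\tau_{-i}$, and a partition into rings given by richness.
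Choose $K>0$ with $\max\bar u_j-\min\bar u_j\leq K$ for all $j$. Let
$0<\varepsilon\leq1/4$ and put
\[
\mu=\frac{4m}{\varepsilon},\qquad
\lambda_1=1,\quad\lambda_2=\mu,\quad\lambda_0=\mu^2,\qquad
\eta=\frac1{2m^2\mu^2},\qquad\Lambda=\frac{2mK}{\eta^n}.
\]

\emph{Step 1: the offers.} For a member $j$ of a ring $D$, let $P_j$ be the set of
outcomes $\sigma$ that are live for $D$ and satisfy one of the following:
\begin{itemize}
\item $\sigma_j\in C_j^1$ and $\sigma$ is good for $j$;
\item $r=3$, $\sigma_j\in C_j^2$, $\sigma_{j^+}\in C_{j^+}^1$ and $\sigma$ is good
for $j$;
\item $\sigma_j=g_j$, $\sigma_{j^+}\in C_{j^+}^{r-1}$ and $\sigma\in G_i\cap G_j$.
\end{itemize}
Note that $P_j\subseteq G_i\cap G_j$ and $g\notin P_j$.

Player $i$ pays $j$ only on $P_j$, so $M_j(\pi^\tau)=M_j(\bar\pi)$. Write
$v_j=u_j^\tau-\min\bar u_j$. Outside $P_j$ this function takes values in $[0,K]$.
Since $\Lambda\geq K$ and $\omega_j$ is regular, the intermediate value theorem gives
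nonnegative payments such that
\[
v_j(\sigma)=\Lambda\lambda_c\qquad\text{whenever }\sigma\in P_j
\text{ and }\sigma_j\in C_j^c.
\]
This defines $\tau_i$. Let $p$ be any Nash equilibrium of $u^\tau$. Call a ring
\emph{active} if, under $p$, the outcome is live for it with probability at least
$\eta^n$.

\medskip
\emph{Step 2: each member $k$ of an active ring plays $g_k$ with probability at
least $1-2\varepsilon$, and some other strategy with probability at least $\eta$.}

Let $D$ be active and let $q$ be the probability that the outcome is live for $D$.
Then $K\leq\Lambda q/(2m)$. For $j\in D$, write $p_j^c=p_j(C_j^c)$, and let $f_j(a)$
be the probability under $p_{-j}$ that $(a,\sigma_{-j})\in P_j$. For $a\in C_j^c$ we
have
\begin{equation}\label{eq:value}
\Lambda\lambda_cf_j(a)\ \leq\ v_j(a,p_{-j})\ \leq\ \Lambda\lambda_cf_j(a)+K.
\end{equation}
Liveness is independent of the choices made inside $D$. Therefore
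\begin{equation}\label{eq:upper}
f_j(a)\leq q\ \text{ for }a\in C_j^1,\qquad
f_j(a)\leq q\,p_{j^+}^{c-1}\ \text{ for }a\in C_j^c,\ c\neq1.
\end{equation}
At a live outcome, each class with $c\neq0$ contains a strategy that gives a good
outcome. Since a class has at most $m$ elements,
\begin{equation}\label{eq:lower}
\max_{a\in C_j^1}f_j(a)\geq\frac qm,\qquad\text{and, if }r=3,\quad
\max_{a\in C_j^2}f_j(a)\geq\frac{q\,p_{j^+}^1}{m}.
\end{equation}

By (\ref{eq:value}) and (\ref{eq:lower}), $v_j(p)\geq\Lambda q/m$. Every strategy in
the support of $p_j$ yields $v_j(p)$, and $K\leq\Lambda q/(2m)$. So (\ref{eq:value})
gives
\begin{equation}\label{eq:support}
f_j(a)\geq\frac{q}{2m\lambda_c}\qquad\text{for all }a\in C_j^c\text{ with }p_j(a)>0.
\end{equation}
Together with (\ref{eq:upper}), this shows that
\begin{equation}\label{eq:trigger}
c\neq1\text{ and }p_j^c>0\quad\Longrightarrow\quad
p_{j^+}^{c-1}\geq\frac1{2m\lambda_c}.
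\end{equation}

Now suppose that $p_j^1>0$, and put $k=j^+$. By (\ref{eq:value}) and
(\ref{eq:upper}), $v_j(p)\leq\Lambda q+K\leq2\Lambda q$. If $\sigma\in P_k$ and
$\sigma_k\in C_k^{r-1}$, then $\sigma$ is live for $D$ and good for $k$, and so
$(g_j,\sigma_{-j})\in P_j$. Applying (\ref{eq:support}) to $k$, we get
\[
f_j(g_j)\ \geq\sum_{b\in C_k^{r-1}}p_k(b)f_k(b)\ \geq\
\frac{q\,p_k^{r-1}}{2m\lambda_{r-1}}\ \geq\ \frac{q\,p_k^{r-1}}{2m\mu}.
\]
Since $\Lambda\mu^2f_j(g_j)\leq v_j(p)\leq2\Lambda q$, it follows that
$p_k^{r-1}\leq4m/\mu=\varepsilon$. If $r=3$, then (\ref{eq:value}) and
(\ref{eq:lower}) also give $\Lambda\mu q\,p_k^1/m\leq2\Lambda q$, whence
$p_k^1\leq\varepsilon$. We have proved that
\begin{equation}\label{eq:default}
p_j^1>0\quad\Longrightarrow\quad p_{j^+}^0\geq1-2\varepsilon.
\end{equation}

By (\ref{eq:trigger}) and (\ref{eq:default}), $p_j^c>0$ implies $p_{j^+}^{c-1}>0$ for
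every $c$. As $|D|$ and $r$ are coprime, the map $(j,c)\mapsto(j^+,c-1)$ is a single
cycle on the six pairs $(j,c)$. Some $p_j^c$ is positive, so all of them are. For
each $k\in D$, (\ref{eq:default}) now gives $p_k(g_k)\geq1-2\varepsilon$, and
(\ref{eq:trigger}) with $c=0$ gives $p_k^{r-1}\geq1/(2m\mu^2)$. Hence some
$a_k\neq g_k$ has $p_k(a_k)\geq\eta$.

\medskip
\emph{Step 3: all rings are active.} Suppose not. For members $k$ of active rings let
$S_k=\{g_k,a_k\}$. For every other player $k$, including $i$, let $S_k$ consist of one
most probable strategy. Then $S$ is a frame whose still rings are the inactive ones.
Every strategy occurring in $S$ has probability at least $\eta$, so every outcome in
$S$ has probability at least $\eta^n$. By richness one of these outcomes is live for
a still ring. That ring is then active, a contradiction.

\medskip
\emph{Step 4: the utility of $i$.} Player $i$ pays nothing at $g$ and nothing outside
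$G_i$. By Lemma~\ref{lem:cost}, $u_i^\tau(g)=\bar u_i(g)$, and $u_i^\tau$ is
everywhere at least $\ell=\min_{\sigma\notin G_i}\bar\pi_i(\sigma)$. By Steps 2 and 3
the opponents play $g_{-i}$ with probability at least $1-2n\varepsilon$. Therefore
\[
u_i^\tau(p)\ \geq\ u_i^\tau(g_i,p_{-i})\ \geq\
\bar u_i(g)-2n\varepsilon\bigl(\bar u_i(g)-\ell\bigr).
\]
Neither $\bar u_i(g)$ nor $\ell$ depends on $\varepsilon$, so $i$ commands $g$.
\end{proof}

\subsection{Almost all goals are rich}

Richness resembles the extension properties of random structures \cite{Fag76}. We
cannot simply show that all outcomes are live, because with many players there are
too many outcomes. Frames avoid this difficulty: each frame offers a number of
independent chances of liveness that grows with $n$.

\begin{proposition}[Richness is typical]\label{prop:generic}
Let $n\geq3$ and $\mm\geq1250\ln m$. Among all profiles $(G_1,\dots,G_n)$ of subsets
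of $\Sigma$, the fraction that are not rich is at most $2e^{-\mm n/256}$.
\end{proposition}

\begin{proof}
Put each outcome in each $G_j$ independently with probability $1/2$. Before doing so,
fix for every $i$ and every $g\in\Sigma$ a partition of $N\setminus\{i\}$ into
$h=\lfloor(n-1)/2\rfloor\geq n/4$ rings, in which all classes with $c\neq0$ have at
least $\mm/2-1$ elements. The hypothesis implies $m\geq\mm>800$.

Fix $i$, $g$ and a frame $S$. For a still ring $D$ and $\sigma\in S$, let
$X(D,\sigma)$ be the set of outcomes other than $\sigma$ that agree with $\sigma$
outside $D$. These sets are pairwise disjoint. Indeed, if $\rho\in X(D,\sigma)$, then
$D$ is the only ring on which $\rho$ leaves $S$, and $\sigma$ is recovered by
resetting the coordinates in $D$ to their unique values in $S$. If $t<h$ rings are
moving, the number of pairs $(D,\sigma)$ is at least
$(h-t)4^t\geq(h-t)(1+t)\geq h$.

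Let $F(D,\sigma)$ be the following event: there are $j\in D$, $c\neq0$ and $\rho_{-j}$
agreeing with $\sigma$ outside $D$, such that no $a\in C_j^c\setminus\{\sigma_j\}$
makes $(a,\rho_{-j})$ good for $j$. If $\sigma$ is not live for $D$, then
$F(D,\sigma)$ occurs.

Goodness of $(a,\rho_{-j})$ is a conjunction of at most four goal memberships, so it
has probability at least $1/16$. These memberships concern outcomes in $X(D,\sigma)$
whose $j$-th coordinate is $a$. Thus, for fixed $j$ and $\rho_{-j}$, different values
of $a$ give independent trials. Also, by disjointness, the events $F(D,\sigma)$ are
mutually independent. There are at most $3m^2$ choices of $(j,c,\rho_{-j})$, so
\[
\Pr[F(D,\sigma)]\ \leq\ 3m^2(15/16)^{\mm/2-2}\ \leq\ m^3e^{-\mm/32}\ <\ 1.
\]
The probability that no outcome of $S$ is live for a still ring is therefore at most
$(m^3e^{-\mm/32})^{n/4}$.

There are at most $n\cdot m^n\cdot m^{2n}\leq m^{4n}$ triples $(i,g,S)$. As
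$19\ln m\leq\mm/64$, the probability that some triple fails is at most
\[
\bigl(m^{19}e^{-\mm/32}\bigr)^{n/4}\leq e^{-\mm n/256}.
\]
Finally, some goal is improper with probability at most
$2n2^{-|\Sigma|}\leq2n2^{-\mm n}\leq e^{-\mm n/256}$.
\end{proof}

The size hypothesis holds whenever all players have the same number $m\geq2^{14}$ of
strategies. In boolean terms, fourteen variables per player are enough, however many
players there are. We have not tried to optimize the constants.

\subsection{External goals}

Our second class needs no assumption on the number of strategies. It describes
agents who depend entirely on others for their goals, as in the motivating example.

\begin{definition}[External goals]
A goal \textbf{ignores} player $k$ if changing only the strategy of $k$ never changes
whether the goal is satisfied. A profile of proper goals is \textbf{external} if each
$G_i$ ignores $i$ and at least three other players.
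\end{definition}

\begin{proposition}[Command with external goals]\label{prop:external}
If goals are external and boost factors are regular and additive, then every player
commands each of his goal states.
\end{proposition}

\begin{proof}
Fix $i$, $g\in G_i$, $\tau_{-i}$ and $0<\varepsilon<1/3$. Let $D$ be a cyclically
ordered set of three opponents ignored by $G_i$, and let
$R=N\setminus(D\cup\{i\})$. Choose $z\notin G_i$ with $\bar\pi_i(z)=M_i(\bar\pi)$.

For $j\neq i$, the function $A_j(M_j(\pi^\tau))\mathbf 1_{G_j}$ does not depend on
the strategy of $j$. Subtracting it from $u_j^\tau$ leaves his best replies
unchanged, and gives the function $v_j$ equal to $B_j(\pi_j^\tau(\sigma))$ on $G_j$
and to $\pi_j^\tau(\sigma)$ elsewhere. After adding constants we may assume that, when
$\tau_i=0$, all $v_j$ take values in $[0,K]$ for some $K>0$. By regularity, $i$ can
raise each value $v_j(\sigma)$ to any higher level without affecting the other values.

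Say that $j$ \emph{strays} if he does not play $g_j$. At every outcome except $z$,
player $i$ makes the following offers, and no others:
\begin{itemize}
\item for $k\in D$, he raises $v_k$ to $4K$ if $k$ strays, and to $4K/\varepsilon$ if
$k$ does not stray but $k^+$ does;
\item for $j\in R$, he raises $v_j$ to $8K/\varepsilon$ if $j$ does not stray but some
member of $D$ does.
\end{itemize}
Let $p$ be a Nash equilibrium of $u^\tau$, and let $y_k$ be the probability that $k$
strays.

We first show that $y_k>\varepsilon/4$ for some $k\in D$. Suppose not. Choose $k\in D$
with $z_k=g_k$ if there is one, and any $k\in D$ otherwise. When $k$ strays, the
outcome is $z$ with probability at most $\varepsilon/4$: in the first case it never is,
and in the second the other members of $D$ would have to stray. So straying gives $k$
at least $(1-\varepsilon/4)4K>3K$, whereas $g_k$ gives him at most
$K+(\varepsilon/4)(4K/\varepsilon)=2K$. Then $y_k=1$, a contradiction.

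Next we show that nobody in $R$ strays. Since $G_i$ ignores every player in
$D\cup\{i\}$ and contains $g$ but not $z$, some $j_0\in R$ has $z_{j_0}\neq g_{j_0}$.
Playing $g_{j_0}$ gives him at least $(\varepsilon/4)(8K/\varepsilon)=2K$, and any other
strategy gives him at most $K$. So he plays $g_{j_0}$. Consequently $z$ has
probability zero whatever any other player does, and the same comparison applies to
every $j\in R$.

For $k\in D$, straying now yields exactly $4K$, and $g_k$ yields between
$4Ky_{k^+}/\varepsilon$ and $4Ky_{k^+}/\varepsilon+K$. Hence
\[
y_{k^+}>\varepsilon\ \Longrightarrow\ y_k=0,\qquad\qquad
y_{k^+}=0\ \Longrightarrow\ y_k=1.
\]
If $y_k>\varepsilon$, then going backwards around the three-cycle gives $y_{k^-}=0$, then
$y_{k^+}=1$, and then $y_k=0$, which is absurd. So $y_k\leq\varepsilon$ for all
$k\in D$.

If $i$ plays $g_i$, the outcome therefore lies in $G_i$, and it equals $g$ with
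probability at least $1-3\varepsilon$. He pays nothing at $g$ or at $z$, so
Lemma~\ref{lem:cost} gives
\[
u_i^\tau(p)\ \geq\ \bar u_i(g)-3\varepsilon\bigl(\bar u_i(g)-M_i(\bar\pi)\bigr).
\]
As $\varepsilon$ can be arbitrarily small, $i$ commands $g$.
\end{proof}

\subsection{The exact condition for survival}

\begin{theorem}[Survival]\label{thm:main}
Let boost factors be regular. Suppose either that goals are rich, or that goals are
external and boost factors are additive. Then, for every payoff function,
\[
\hat s_i=\omega_i\Bigl(\max_{\rho\notin G_i}\pi_i(\rho),\
\max_{\rho\in G_i}\pi_i(\rho)\Bigr)\qquad\text{for all }i,
\]
and the following are equivalent for every outcome $\sigma$:
\begin{enumerate}
\item[(a)] $\sigma$ is a surviving equilibrium;
\item[(b)] $u_i(\sigma)\geq\hat s_i$ for every player $i$;
\item[(c)] $\sigma$ is ideal.
\end{enumerate}
Moreover, a mixed profile belongs to a solution if and only if it is supported on
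ideal outcomes, and no money changes hands on the path of any solution.

In particular, if $n\geq3$ and $\mm\geq1250\ln m$, then for all but a fraction
$2e^{-\mm n/256}$ of goal profiles these conclusions hold simultaneously for all
payoff functions and all regular boost factors.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:rich} or Proposition~\ref{prop:external}, we may apply
Proposition~\ref{prop:command}. Its first item is the formula for $\hat s_i$, and
shows that (b) and (c) are equivalent. Its other items give the statements about
solutions. Since ideal outcomes are Nash equilibria of $u$, they also show that (a)
and (c) are equivalent. The last statement follows from
Proposition~\ref{prop:generic}.
\end{proof}

For Nash equilibria, the implication from (b) to (a) is Turrini's. The other
implications and the formula reduce survival to a single pass over the payoff table,
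and show that it does not depend on which of the admitted boost factors the players
have.

They also show how rare survival is in these classes. Fix the goals, and draw all
payoffs independently from one continuous distribution. The best goal state of each
player is then uniform on $G_i$, independently across players. So the two-phase game
has a solution with probability exactly $|\bigcap_iG_i|\big/\prod_i|G_i|$.

\section{Side-payments under taxation}\label{sec:tax}

A taxation mechanism \cite{WEKL13,Tur13b} is a family of functions
$\alpha_i:\Sigma\to\mathbb R_{\geq0}$. It replaces $\pi_i$ by $\pi_i-\alpha_i$ before
the pre-play phase.

\begin{proposition}[Least sustaining tax]\label{prop:tax}
Under the hypotheses of Theorem~\ref{thm:main}, some taxation mechanism makes
$\sigma$ a surviving equilibrium if and only if $\sigma\in\bigcap_iG_i$. In that case
the pointwise least such mechanism is
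\[
\alpha_i^*(\rho)=
\begin{cases}
\max\{0,\ \pi_i(\rho)-\pi_i(\sigma)\}&\text{if }\rho\in G_i,\\
0&\text{otherwise.}
\end{cases}
\]
\end{proposition}

\begin{proof}
The hypotheses of Theorem~\ref{thm:main} do not involve payoffs. So $\sigma$ survives
under $\alpha$ exactly when it is ideal for $\pi-\alpha$. This requires
$\sigma\in\bigcap_iG_i$, and for such $\sigma$ the mechanism $\alpha^*$ achieves it.
If $\alpha$ also does, then for every $\rho\in G_i$ we have
$\pi_i(\rho)-\alpha_i(\rho)\leq\pi_i(\sigma)-\alpha_i(\sigma)\leq\pi_i(\sigma)$.
Hence $\alpha\geq\alpha^*$.
\end{proof}

Section 5 of the arXiv version of \cite{Tur13b} asserts more, namely that taxes can
sustain any outcome at which no player can reach an unsatisfied goal on his own.
Proposition~\ref{prop:tax} shows that this is false in general. With external goals
every outcome meets that hypothesis, yet in the motivating example, with boost
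factors $M+e^x$, no tax sustains the outcome with all lamps off. The procedure
proposed there raises taxes until each player reaches his solo payoff. In this example
it does not terminate, because under every tax the solo payoff exceeds all non-goal
payoffs.

\section{Variants: other goals, two players, bounded boost factors}
\label{sec:variants}

We first show that ``almost all'' cannot be replaced by ``all''. The example uses a
commitment of the kind introduced by Jackson and Wilkie \cite{JW05}.

\begin{proposition}[Exceptional goals]
There is a four-player game with proper goals that has, for all boost factors, a
surviving equilibrium $\sigma$ with $u_1(\sigma)<\hat s_1$.
\end{proposition}

\begin{proof}
Each player $j$ chooses $x_j\in\{0,1\}$. Let $G_4=\{x_4=0\}$ and
$G_1=G_2=G_3=\{x_4=1\}$. Let $\pi_1=2x_2$, $\pi_2=-x_2$ and $\pi_3=\pi_4=0$. After any
transfers, $x_4=0$ is strictly dominant, so the other players simply maximize expected
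payoff. The outcome $\sigma=(0,0,0,0)$ is a Nash equilibrium with $u_1(\sigma)=0$. By
offering player $2$ the sum $3/2$ for $x_2=1$, player $1$ secures $1/2$. Thus
$\hat s_1\geq1/2$.

Let $\tau$ consist of one promise: player $2$ pays player $3$ one unit whenever
$x_2=1$. Then $\sigma$ is still an equilibrium. Players $2$ and $4$ receive nothing
and have no positive payoffs, so they cannot gain by changing their offers. Suppose
that player $1$ or player $3$ changes his. Player $2$ can secure $0$ by playing
$x_2=0$, so in any equilibrium the deviator pays him at least $2\Pr[x_2=1]$ in
expectation. The deviator's expected income is at most $2\Pr[x_2=1]$, so he does not
gain. Hence $(\tau,\sigma)$ is a solution.
\end{proof}

The next two results show that the characterization by ideal outcomes needs both three
players and unbounded boost factors, even for typical goals. Each asks only that a
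fixed small pattern of goal memberships occur somewhere in the game. Such a pattern
has many disjoint possible locations, so the fraction of goal profiles containing it
tends to $1$ as $\mm$ grows.

\begin{proposition}[Two players]
Let $n=2$, and let $\sigma$ and $g$ be distinct outcomes in $G_1\cap G_2$ with
$\sigma_1=g_1$. There is a payoff function for which, whatever the boost factors,
$\sigma$ survives and is not ideal.
\end{proposition}

\begin{proof}
Let $\pi_1(g)=1$ and $\pi_2(g)=-1$, and let all other payoffs be $0$. Then $\sigma$
maximizes $u_2$, and only $g$ is better for player $1$. So $\sigma$ is a Nash
equilibrium and is not ideal. We show that $(0,\sigma)$ is a solution.

By Lemma~\ref{lem:cost}, we need only consider offers by player $1$ that pay less than
$1$ at $g$. Take any equilibrium after such an offer. If player $1$ uses a strategy
other than $g_1$, his utility is that of this strategy, which is at most
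$u_1(\sigma)$. If he plays $g_1$ for sure, then player $2$ strictly prefers $\sigma_2$
to $g_2$, so $g$ does not occur. In neither case does player $1$ gain.
\end{proof}

\begin{proposition}[Bounded boost factors]
Suppose that $\omega_1$ is continuous in $x$, and that $\omega_2(M,x)\leq M+C$ for some
constant $C$ and all $M,x$. Suppose that there are $g\in G_1\setminus G_2$, a strategy
$b$ with $(b,g_{-2})\in G_2$, a second outcome outside $G_2$, and
$\sigma\in\bigcap_jG_j$ with $\sigma_2\neq g_2$. Then there is a payoff function for
which $\sigma$ survives and is not ideal.
\end{proposition}

\begin{proof}
By continuity and strict monotonicity, choose $\gamma\in(0,1)$ with
\begin{equation}\label{eq:gamma}
\omega_1(-1,\gamma)+\omega_1(-1,-1)\leq2\,\omega_1(-1,0).
\end{equation}
Let $\pi_1(g)=\gamma$, $\pi_1(\sigma)=0$, and $\pi_1=-1$ elsewhere. Let
$\pi_2(g)=-C-1$, and let all remaining payoffs be $0$. Then $\sigma$ maximizes $u_j$
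for $j\neq1$, and only $g$ is better for player $1$. So $\sigma$ is a Nash equilibrium
and is not ideal. To show that $(0,\sigma)$ is a solution, we again need only consider
offers by player $1$ that pay less than $1$ at $g$.

Take any equilibrium after such an offer. Let $q$ be the probability of $g_{-2}$, and
let $M=M_2(\pi^\tau)\geq0$. Player $2$ obtains more than $qM$ from $b$, and at most
$-qC+(1-q)(M+C)$ from $g_2$. If $q\geq1/2$ the latter is at most $qM$. So he uses
$g_2$ only if $q<1/2$.

Conditionally on $g_2$, the outcome is then $g$ with probability less than $1/2$, and
otherwise gives player $1$ at most $\omega_1(-1,-1)$. By (\ref{eq:gamma}), his
conditional expected utility is at most $u_1(\sigma)$. The same bound holds
conditionally on any other strategy of player $2$, since $g$ cannot then occur.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

An agent who prefers every goal state to every non-goal state has a floor on his
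utility once his goal is met. With rich goals, or with external goals and additive
boost factors, this floor lets him steer his opponents to any of his goal states at
negligible cost, provided that boost factors are regular
(Propositions~\ref{prop:rich} and~\ref{prop:external}). Turrini's sufficient
condition for survival is then also necessary, and it singles out the ideal outcomes
(Theorem~\ref{thm:main}). With three or more players and large enough strategy sets
of comparable size, this covers almost every goal profile
(Proposition~\ref{prop:generic}).

We have not characterized survival for all goal profiles, and
Section~\ref{sec:variants} shows that a different condition would be needed. We also
do not know whether the conclusion of Theorem~\ref{thm:main} holds for almost all goal
profiles when many players have two strategies each. Finally, our constructions use
very large promises. They leave open the variants of \cite{Tur13b} with budget
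constraints or regret-based boost factors, as well as randomized offers.

\end{document}
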